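# Non-Bayesian Quickest Detection with Stochastic Sample Right Constraints: Higher-Order Optimality and the Value of a Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection by a sensor that pays for each observation with randomly harvested energy. For a fixed battery capacity, Geng and Lai determined the minimax delay up to a factor $1+o(1)$. We propose a scheme that holds an energy reserve and releases it as the detection statistic grows. For Bernoulli($p$) arrivals, we determine Lorden's and Pollak's minimax delays up to an additive $o(1)$. Each unit of capacity saves $1/p$ slots, so spending energy on arrival is strictly suboptimal. For arbitrary i.i.d. arrivals, we determine both delays up to an additive constant that is independent of the capacity, the initial charge and the false alarm level. We also find how large the battery must be for the energy constraint to cost only a bounded delay.

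## I. Introduction

A sensor that harvests its own energy can monitor a structure or a perimeter for years, but it cannot observe in every time slot. Its designer must decide when to spend energy and how much storage to provide. Both decisions affect how quickly a change is detected.

Without an energy constraint the problem is well understood. Let $\gamma$ be the required average run length (ARL) to false alarm, let $I$ be the Kullback–Leibler divergence, and put $n=\log\gamma/I$. The minimax delay is $n+O(1)$ under the criteria of both Lorden [2] and Pollak [3]. The cumulative sum (CUSUM) test is exactly optimal for the former [4], and Shiryaev–Roberts procedures are optimal within $o(1)$ for the latter [3], [5].

Geng and Lai [1] introduced the energy-constrained versions of these problems. For a fixed capacity $C$, they showed that greedy sampling with CUSUM attains the optimal delay $(1+o(1))n/\tilde p_C$, where $\tilde p_C$ is the greedy sampling rate. This estimate does not show what stored energy is worth. For Bernoulli arrivals it does not depend on $C$ at all.

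We begin with Bernoulli($p$) arrivals and solve all three problems of [1] up to $o(1)$, uniformly for $C\le(1-p-\varepsilon)n$. The battery lowers the optimal delay by $C/p$. This also corrects an exact optimality statement in [1].

We then allow any i.i.d. arrivals and any capacity, including $C=\infty$. The optimal delay equals, within a uniform constant, the mean duration of a one-sided likelihood ratio test that starts with a full battery. When the mean arrival is $\lambda<1$, we evaluate this duration in closed form. A capacity slightly above $(1-\lambda)n$ already gives the unconstrained delay $n+O(1)$.

Several other works treat detection with harvested energy. The Bayesian problem is studied in [6], and sensing with quantization in [7]. Dey [8] gives refined approximations for greedy CUSUM with an infinite battery, without optimizing the allocation. Sampling less when the statistic is low is the idea behind DE-CuSum [9] and observation scheduling [10], where the constraint is on average cost. The "save-test" rule simulated in [1] is a precursor of our scheme, and head starts go back to [11]. Our lower bounds for Bernoulli arrivals adapt the weights of Moustakides [4] and the integral delay bound of [5], [12].

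Section II gives the model and Section III the scheme. Section IV treats Bernoulli arrivals, Section V treats the general model, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

The variables $X_k$ are independent, with density $f_0$ for $k<t$ and $f_1$ for $k\ge t$. We write $P_t,\mathbb E_t$ for change point $t$, and $t=\infty$ means no change. The two laws are mutually absolutely continuous. Put $L=f_1/f_0$ and $l=\log L$. We assume $I=\mathbb E_1l(X_1)>0$ and $\mathbb E_1l(X_1)^2<\infty$.

The energy arrivals $\nu_k\in\{0,1,\dots\}$ are i.i.d. and independent of $\{X_k\}$, with $q=P(\nu_1\ge1)>0$. The battery has capacity $C\in\{0,1,\dots,\infty\}$ and a given finite initial charge $E_0\le C$. With $\mu_k\in\{0,1\}$ indicating a sample, we require
$$E_k=\min\{C,E_{k-1}+\nu_k-\mu_k\}\ge0 .$$
The sensor sees $Z_k=X_k$ if $\mu_k=1$. Otherwise $Z_k$ is blank and $L(Z_k)=1$. The history $\mathcal F_k$ is generated by $\nu_1^k$, $Z_1^k$ and an independent randomizer. The decision $\mu_k$ depends on $\mathcal F_{k-1}$ and $\nu_k$, and the alarm $T\geq1$ is an $\mathcal F$-stopping time.

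Let $M_k=\sum_{i\le k}\mu_i$, and define
$$d_L=\sup_t\operatorname{ess\,sup}\mathbb E_t[(T-t+1)^+\mid\mathcal F_{t-1}],\qquad d_P=\sup_t\mathbb E_t[T-t+1\mid T\ge t].$$
For $\gamma>1$, the three problems of [1] are:

- **(P1)** minimize $d_L$ under the algorithm level constraint $\mathbb E_\infty M_T\ge\gamma$;
- **(P2)** minimize $d_L$ under the system level constraint $\mathbb E_\infty T\ge\gamma$;
- **(P3)** minimize $d_P$ under $\mathbb E_\infty T\ge\gamma$.

Their optimal values satisfy $D_1\ge D_2\ge D_3$.

In [1], Pollak's delay is $d_P-1$, and Lorden's delay is conditioned on $Z_1^{t-1}$ only. For stopping times of $\{Z_k\}$, the latter lies between $d_P$ and $d_L$. Our stopping times are of this kind, so our upper bounds and Theorem 5.3 also hold under that conditioning.

We use the following notation.

1. $h=\log\gamma$, $n=h/I$ and $\Lambda_{i:k}=\prod_{j=i}^kL(Z_j)$.
2. $A_k=\sum_{i\le k}\nu_i$ and $\hat A_k=\sum_{i\le k}\min(\nu_i,1)$.
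3. A *pause* is a slot with $E_{k-1}+\nu_k\ge1$ and $\mu_k=0$. The *greedy* allocation never pauses.
4. To study a delay, we relabel the change point as slot 1 and draw the post-change samples $\tilde X_1,\tilde X_2,\dots$ in advance. They are i.i.d. with density $f_1$, independent of the arrivals and the past. Put $S_j=\sum_{i\le j}l(\tilde X_i)$ and $N_y=\min\{j\ge0:S_j\ge y\}$.
5. $\mathsf A_b$ and $\mathsf D_b$ are the ARL and the delay of the unconstrained CUSUM test with logarithmic threshold $b>0$, started at zero. By [2], $\mathsf A_b\ge e^b$.
6. $K$ is a finite constant that may change from line to line. It depends only on $f_0,f_1,q$ unless stated otherwise.

Three standard facts are used throughout. First, the supremum of a random walk with step mean $-\delta$ and step variance $v$ has mean at most $v/(2\delta)$ [13]. Hence
$$\Delta_\delta=\sup_{j\ge0}\big(\max\{|S_j/I-j|,\,|\hat A_j-qj|\}-\delta j\big)$$
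has a mean bounded in terms of $f_0,f_1,\delta$. Second, $\mathbb E[S_{N_y}-y]\le\mathbb E_1l^2/I$ for $y\ge0$ [14], so
$$0\le \mathbb EN_y-y/I\le K. \tag{1}$$
Third, let $\rho,\rho'$ be finite stopping times of the arrivals, with the past and all $\tilde X_j$ regarded as known initially. Wald's identity gives
$$q\,\mathbb E(\rho-\rho')^+=\mathbb E(\hat A_\rho-\hat A_{\rho'})^+. \tag{2}$$

## III. The Reserve Power Allocation Scheme

Saving energy is difficult under a worst case criterion, because the change may come when the battery is low. Our scheme allows the battery to be low only when the statistic is high enough to compensate.

Set $\alpha=1-q/2$ and $\theta=1-q^2/16$. The parameters are a finite integer $C'\le C$, levels $0\le a<b$, and a map $\phi$, which is either $\phi_L(y)=y^+$ or $\phi_P(y)=\log(1+e^y)$. Define the reserve
$$r(w)=\begin{cases}C',&w<a,\\ (C'-\alpha\theta w/I)^+,&w\ge a.\end{cases}$$
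The *reserve scheme* starts at $W_0=a+I(C'-E_0)^+/\alpha$. It samples in slot $k$ if and only if $E_{k-1}+\nu_k\ge1+r(W_{k-1})$, and it updates
$$W_k=\begin{cases}\phi(W_{k-1}+l(Z_k)),&W_{k-1}<a,\\ \max\{W_{k-1}+l(Z_k),\,\theta W_{k-1}\},&W_{k-1}\ge a.\end{cases}$$
It stops at $T=\min\{k:W_k\ge b\}$. We always arrange that $W_0<b$.

The *deficit* of a state $(w,e)$ is $x=(C'-e)^+$. The state is *admissible* if $x=0$, or if $x\le\alpha w/I$ and $w\ge\theta a$.

**Proposition 3.1.**

(i) Every state $(W_k,E_k)$ is admissible.

(ii) Suppose the change occurs in an admissible state $(w,e)$ with $w<b$. Let $\sigma$ be the last pause when the recursion is run forever, with $\sigma=0$ if there is none. Then $M_T\le N_{b-w}$ and
$$x+\sigma\le(1-q/4)\,w/I+(4/q)(1+a/I+2\Delta_{q/16}). \tag{3}$$

(iii) If $\phi=\phi_L$, then
$$\mathbb E_\infty M_T\ge\frac{1-Ke^{W_0-b}}{1/\mathsf A_b+Ke^{-b-(1-\theta)a/2}}. \tag{4}$$

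*Proof:* See Appendix A. ∎

## IV. Asymptotically Optimal Solution under Bernoulli Energy Arrivals

In this section $\nu_k$ is Bernoulli($p$) with $0<p<1$. We also assume that $l$ is nonarithmetic with finite variance under both densities.

We use the following results of renewal theory [15, Chs. 2 and 8]. As $y\to\infty$, the overshoot $S_{N_y}-y$ converges in law to a continuous variable $\chi$, and its mean converges to $\kappa=\mathbb E\chi$. With $\zeta=\mathbb Ee^{-\chi}$ and $\beta_1=\beta_2=-\mathbb E\min_{j\ge0}S_j$,
$$\mathsf A_b\sim\frac{e^b}{I\zeta^2},\qquad \mathsf D_b=\frac{b+\kappa-\beta_1}{I}+o(1). \tag{5}$$

Let $\bar S$ and $\bar S'$ be independent random walks with steps $\nu\,l(X)$, where $X\sim f_1$ and $X\sim f_0$ respectively. Put
$$\beta_3=\mathbb E\log\Big(1+\sum_{k\ge1}e^{\bar S'_k}+\sum_{k\ge1}e^{-\bar S_k}\Big).$$
This is finite because $\mathbb Ee^{\bar S'_k/2}$ and $\mathbb Ee^{-\bar S_k/2}$ decay geometrically. Finally, let
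$$b_1=\log(\gamma I\zeta^2),\qquad b_2=\log(p\gamma I\zeta^2),\qquad b_3=\log(\gamma\zeta),$$
$$F_i=\frac{b_i+\kappa-\beta_i}{pI}-\frac Cp .$$

We first bound the delay of every scheme from below, and then show that the reserve scheme meets the bound.

**Lemma 4.1.** As $\gamma\to\infty$, $D_i\ge F_i-o(1)$ for $i=1,2,3$, uniformly in finite $C$ and $E_0$. Moreover, for every $b>0$, a scheme with $\mathbb E_\infty M_T\ge\mathsf A_b$ or $p\,\mathbb E_\infty T\ge\mathsf A_b$ satisfies
$$d_L\ge(\mathsf D_b-C)/p. \tag{6}$$

*Proof:* See Appendix B. ∎

**Lemma 4.2.** Fix $\varepsilon>0$. Take $C'=C$, with $\phi_L$ for (P1) and (P2) and $\phi_P$ for (P3). There are $a\to\infty$ and $b=b_i+o(1)$ such that the reserve scheme is feasible for (P$i$) for large $\gamma$ and has delay at most $F_i+o(1)$, uniformly in $E_0\le C\le(1-p-\varepsilon)n$.

*Proof:* See Appendix C. ∎

The two lemmas give our first main result.

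**Theorem 4.3.** For every $\varepsilon>0$, uniformly in $E_0\le C\le(1-p-\varepsilon)\log\gamma/I$,
$$D_i=\frac{b_i+\kappa-\beta_i}{pI}-\frac Cp+o(1),\qquad i=1,2,3 .$$

**Remark 4.4.** The immediate allocation $\mu=\nu$ with CUSUM has delay $\mathsf D_b/p$, algorithm level ARL $\mathsf A_b$ and system level ARL $\mathsf A_b/p$. By (5), it exceeds the optimum of (P1) and (P2) by $C/p+o(1)$. Its exact optimality for (P1), stated in Section III of [1], therefore fails for every $C\ge1$ once $\gamma$ is large. The proof there treats delay in slots and delay in samples as equivalent objectives, but the conversion between them depends on the energy stored at the change point. For $C=0$, the statement follows from (6).

## V. Extension to General Arrivals and Arbitrary Capacity

We return to the assumptions of Section II. Let $M_k^e$ count the samples of the greedy allocation started with charge $e$, and let $\tau^e(j)=\min\{k\geq0:M^e_k\ge j\}$. Define
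$$G_C(h)=\mathbb E\,\tau^C(N_h).$$
For $C=\infty$ we take $M^\infty_k=k$. Thus $G_C(h)$ is the mean time to collect evidence $h$ for a sensor that is told the change point and given a full battery.

**Lemma 5.1.** $D_3\ge G_C(h)-K$.

*Proof:* See Appendix D. ∎

**Lemma 5.2.** There is a constant $K_0=K_0(f_0,f_1,q)$ such that the reserve scheme with $a=0$, $C'=\min\{C,\lfloor\alpha n\rfloor\}$ and $b=h+K_0$ satisfies $\mathbb E_\infty M_T\ge\gamma$ and $d_L\le G_C(h)+K$.

*Proof:* See Appendix E. ∎

These lemmas give our second main result.

**Theorem 5.3.** There is a constant $K=K(f_0,f_1,q)$ such that, for every $\gamma>1$, every $C\in\{0,1,\dots,\infty\}$ and every $E_0$,
$$G_C(\log\gamma)-K\le D_3\le D_2\le D_1\le G_C(\log\gamma)+K .$$

The theorem needs no moment of $\nu_1$. To evaluate $G_C$, let $\lambda=\mathbb E\nu_1$, and let $\tilde p_C$ be the long-run fraction of slots sampled by the greedy allocation. In particular, $\tilde p_\infty=\min(\lambda,1)$. Put $\Psi(z)=\mathbb E(\mathcal N-z)^+$ for a standard normal variable $\mathcal N$.

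**Proposition 5.4.** Let $n\ge1$. The constants below may depend on the arrival law.

(i) For fixed finite $C$, $G_C(h)=n/\tilde p_C+O(1)$.

(ii) If $\lambda>1$, the same formula holds uniformly in $C$.

(iii) Suppose $\lambda<1$, $\mathbb E\nu_1^3<\infty$ and $\mathbb E_1|l|^3<\infty$. Put $s^2=\operatorname{Var}\nu_1+(1-\lambda)^2\operatorname{Var}_1(l)/I^2$. Then, uniformly in $C\in\{0,1,\dots,\infty\}$,
$$G_C(h)=\frac1{\tilde p_C}\left[\lambda n+s\sqrt n\,\Psi\!\left(\frac{C-(1-\lambda)n}{s\sqrt n}\right)\right]+O(1).$$
Also, $0\le\lambda-\tilde p_C\le K/C$ for $C\ge1$.

*Proof:* See Appendix F. ∎

By Theorem 5.3, these formulas hold for $D_1,D_2,D_3$ as well.

**Corollary 5.5.** Under the assumptions of (iii), let $C$ depend on $\gamma\to\infty$. Then $D_i=n+O(1)$ if and only if
$$C\ge(1-\lambda)n+s\sqrt{n\,(\log n-2\log\log n-O(1))}.$$

*Proof:* Put $z=(C-(1-\lambda)n)/(s\sqrt n)$. Since $\tilde p_C\le\lambda$, it is necessary that $\sqrt n\,\Psi(z)=O(1)$. This is also sufficient, because it forces $C\ge(1-\lambda)n$ eventually, and hence $n(\lambda/\tilde p_C-1)=O(1)$. Finally, $\Psi$ is decreasing and $\Psi(z)\sim e^{-z^2/2}/(\sqrt{2\pi}\,z^2)$ as $z\to\infty$. ∎

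## VI. Conclusion

We have determined the minimax delay of an energy harvesting sensor within a constant for every battery capacity. For Bernoulli arrivals and $C\le(1-p-\varepsilon)n$, we have determined it within $o(1)$. One recursive scheme attains both results. The $o(1)$ expansion for multi-unit arrivals or larger batteries is not obtained here, nor is the exact optimum at finite $\gamma$.

## Appendix A: Proof of Proposition 3.1

(i) The initial state is admissible. A slot without a sample neither increases the deficit nor decreases $W$. After a slot with a sample, $E_k\ge r(W_{k-1})$. If $W_{k-1}<a$, the deficit is then zero. Otherwise it is at most $\alpha\theta W_{k-1}/I$, while $W_k\ge\theta W_{k-1}\ge\theta a$.

(ii) We have $W_k\ge w+S_{M_k}$, so $M_T\le N_{b-w}$. No energy overflows in a slot without a sample. In a slot with a sample, $E_k\ge E_{k-1}+\min(\nu_k,1)-1$. Hence
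$$E_k\ge e+\hat A_k-M_k. \tag{7}$$
If slot $k$ is a pause, then $r(W_{k-1})>0$, and
$$E_k<1+r(W_{k-1})\le1+C'-\alpha\theta(w+S_{M_k}-a)/I .$$
Put $\delta=q/16$. Combining these inequalities with $C'-e\le\alpha w/I$ and $M_k\le k$ gives
$$[q-\delta-1+\alpha\theta(1-\delta)]\,k\le1+a/I+2\Delta_\delta+(1-\theta)w/I .$$
The bracket is at least $q/4$, so this bounds $\sigma$. Adding $x\le\alpha w/I$ yields (3).

(iii) Define
$$\Theta=\mathbb E_\infty\sum_{k\le T}\mu_ke^{\theta W_{k-1}}\mathbf 1\{W_{k-1}\ge a\}.$$
Let $\vartheta=(1+\theta)/2$ and $\varrho=\mathbb E_\infty L(X_1)^\vartheta<1$. In a sampled slot with $W_{k-1}=w\ge a$, the drift of $e^{\vartheta W}$ is at most
$$-(1-\varrho)e^{\vartheta w}+e^{\theta\vartheta w}\le K-\tfrac12(1-\varrho)e^{\vartheta w}.$$
In any other slot the drift is at most 1, for either choice of $\phi$. For $\phi_L$ it is zero when no sample is taken. Summing the drifts gives
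$$\Theta\le Ke^{-(1-\theta)a/2}\big(e^{W_0}+\mathbb E_\infty T\big), \tag{8}$$
and for $\phi_L$ we may replace $T$ by $M_T$ on the right.

Let $\mathsf A(w)$ be the ARL of the unconstrained CUSUM started at $w$. It is nonincreasing and vanishes for $w\ge b$. For $w<b$ it satisfies $\mathsf A(w)=1+\mathbb E_\infty\mathsf A((w+l)^+)$. By Ville's inequality, CUSUM returns to zero before stopping with probability at least $1-e^{w-b}$. Thus $\mathsf A(w)\ge(1-e^{w-b})\mathsf A_b$.

Consequently, the floor at $\theta w$ lowers $\mathsf A$ by at most $\mathsf A_be^{\theta w-b}$. We may assume $\mathbb E_\infty M_T<\infty$. Then $T<\infty$ almost surely, because the sensor cannot skip more than $C'$ arrivals in a row. Optional stopping gives
$$(1-e^{W_0-b})\mathsf A_b\le\mathbb E_\infty M_T+\mathsf A_be^{-b}\Theta .$$
Together with (8), this proves (4). ∎

## Appendix B: Proof of Lemma 4.1

We begin with a supporting proposition.

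**Proposition B.1.** Let $Y_k=F(Y_{k-1},\omega_k)$ be a chain on $[1,\infty)$ with kernel $\mathcal P$, where the $\omega_k$ are i.i.d. and $F$ is nondecreasing in its first argument. Let $B>1$ and $\tau=\min\{k:Y_k\ge B\}$. Suppose $\tau$ is finite with positive probability when $Y_0=1$.

For every nondecreasing $g$ there are a constant $c$ and a bounded function $v\le0$ such that
$$v\le g-c+\mathcal Pv,\qquad v(y)=\mathbb E\Big[\sum_{k<\tau}(g(Y_k)-c)\,\Big|\,Y_0=y\Big].$$

*Proof:* Cap the chain at $B$ after each step. Let $\bar Y^y$ be the capped copy started at $y$, with all copies driven by the same $\omega_k$. For some $m$, with positive probability, all copies equal $B$ at step $m$. Hence $\tau$ and the coalescence time of the copies have geometric tails.

Set $v(y)=\sum_{k\ge0}\mathbb E[g(\bar Y^y_k)-g(\bar Y^B_k)]$ for $y\le B$, and $v=0$ above $B$. This function is bounded, nondecreasing and nonpositive. With $c=g(B)+\mathcal Pv(B)$, the nondecreasing function $g-c+\mathcal Pv$ equals $v$ on $[1,B]$. It is therefore nonnegative above $B$. Optional stopping at $\tau$ gives the formula for $v$. ∎

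Replacing $T$ by $T\wedge m$ does not increase either delay. We therefore derive inequalities for bounded $T$ and then let $m\to\infty$. We may assume that the delay is finite.

**1) Lorden's delay.** Let $Y_0=\xi_0=1$, and put
$$Y_k=\max\{1,Y_{k-1}L(Z_k)\},\qquad \xi_k=(1-Y_{k-1}L(Z_k))^+.$$
Then $Y_k=\sum_{i=0}^k\xi_i\Lambda_{i+1:k}$. On $\{T\ge t\}$, energy causality gives
$$\mathbb E_t\Big[\sum_{k=t}^T\mu_k\,\Big|\,\mathcal F_{t-1}\Big]\le C+pd_L .$$
Multiply by $\xi_{t-1}$, take expectations, change measure and sum over $t$. With $\pi(y)=\mathbb E_\infty(1-yL)^+$, we obtain
$$\mathbb E_\infty\sum_{k=1}^T\mu_kY_{k-1}\le(C+pd_L)\,\Pi,\qquad \Pi=1+\mathbb E_\infty\sum_{k=1}^T\mu_k\pi(Y_{k-1}). \tag{9}$$

For the unconstrained CUSUM, the same calculation is an equality with $\mathsf D_b$ in place of $C+pd_L$. Indeed, $\xi_k>0$ implies $Y_k=1$, and $\xi_k=0$ at the alarm.

Apply Proposition B.1 to the unconstrained chain with $B=e^b$ and $g(y)=y-\mathsf D_b\pi(y)$. The equality just noted gives $v(1)=\mathsf D_b-c\mathsf A_b$, so $c>0$. Under any allocation, $v(Y_k)+\sum_{i\le k}\mu_i(g(Y_{i-1})-c)$ is a $P_\infty$-submartingale. Since $v\le0$, (9) yields
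$$(C+pd_L-\mathsf D_b)\,\Pi\ge c\,(\mathbb E_\infty M_T-\mathsf A_b).$$
As $\Pi\ge1$, removing the truncation proves (6) when $\mathbb E_\infty M_T\ge\mathsf A_b$.

Now suppose $p\,\mathbb E_\infty T\ge\mathsf A_b$. Run the same scheme from a full battery, and take and ignore an extra sample whenever a unit would overflow. This leaves $T$ and $d_L$ unchanged and makes $M_T\ge A_T$. The first case then applies. The asymptotic bounds for $i=1,2$ follow from (5) with $b=b_i-\delta$, on letting $\delta\downarrow0$.

**2) Pollak's delay: comparison with a sensor that has no battery.** We may assume $E_0=C$, since extra energy can be ignored. Now let $Y_0=1$ and $Y_k=1+Y_{k-1}L(Z_k)$. A change of measure gives
$$\mathbb E_\infty\sum_{k<T}Y_k=\sum_t\mathbb E_t(T-t+1)^+\le d_P\,\mathbb E_\infty T. \tag{10}$$

Apply Proposition B.1 to this chain under $\mu=\nu$, with $B=e^b$ and $g(y)=y$. Put $\bar D=\mathbb E_\infty\sum_{k<\tau}Y_k/\mathbb E_\infty\tau$. Then $v(1)=(\bar D-c)\mathbb E_\infty\tau$, so $c\ge\bar D$. We claim that
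$$\mathbb E_\infty T\ge\mathbb E_\infty\tau\quad\Longrightarrow\quad d_P\ge\bar D-C/p. \tag{11}$$
We may assume $C/p\le c$, as otherwise the claim is trivial.

By Proposition B.1, $v(y)$ is the infimum of $\mathbb E\sum_{k<\rho}(Y_k-c)$ over bounded stopping times $\rho$ of the driving noise. Each of these expectations is affine in $Y_0=y$, so $v$ is concave.

Let $J_x$ be the waiting time for $x$ arrivals, and define
$$v_x(y)=\mathbb E\Big[\sum_{k=0}^{J_x-1}(y+k-c)+v(y+J_x)\Big].$$
Write $J=J_{x+1}$, and let $L$ be an independent pre-change likelihood ratio. Iterating the inequality of Proposition B.1 up to the next arrival gives
$$v_x(1+y)\le\mathbb E\Big[\sum_{k<J}(1+y+k-c)+v(1+(y+J)L)\Big].$$
Given $J$, the variable $1+yL+J$ is a fixed convex combination of $1+(y+J)L$ and its mean. Concavity therefore gives
$$v_x(1+y)\le\mathbb E\,v_{x+1}(1+yL). \tag{12}$$

It follows that $v_{C-E_k}(Y_k)+\sum_{j<k}(Y_j-c)$ is a $P_\infty$-submartingale under every allocation. To check this, first consider the rule that samples exactly when a unit arrives at a full battery. Its one-step inequality follows from Proposition B.1 at deficit zero, and from first-step analysis at positive deficit. There are two ways to deviate from this rule:

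- An extra sample does not lower the conditional mean, by (12).
- Discarding a unit at a full battery does not lower it either, since $\mathbb Ev(1+yL)\le v(1+y)$.

For $0\le x\le C$, the bound $v\le0$ and the first two moments of $J_x$ give
$$v_x(y)\le\frac xp\Big(y-1+\frac{x+1}{2p}-c\Big)\le\frac Cp(y-1).$$
Also $\mathbb E_\infty(Y_T-1)=\mathbb E_\infty T$ for bounded $T$. Optional stopping and (10) give $v(1)\le(d_P-c+C/p)\mathbb E_\infty T$. Divide by $\mathbb E_\infty T$ and remove the truncation. Since $v(1)\le0$, this proves (11).

**3) Evaluation of $\bar D$.** The following estimates are the counterparts of those in [5]. We prove them because our likelihood ratio has an atom at 1.

Let $Q$ give the change point $t$ and the path the joint law $P_t(\,\cdot\cap\{\tau\ge t\})/\mathbb E_\infty\tau$. Since $\sum_{t\le\tau}\Lambda_{t:\tau}=Y_\tau-1$,
$$\bar D=\mathbb E_Q[\tau-t+1],\qquad \mathbb E_Q[1/(Y_\tau-1)]=1/\mathbb E_\infty\tau. \tag{13}$$
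Under $Q$,
$$\log Y_{t-1+k}=\bar S_k+\log\Big(Y_{t-1}+\sum_{j=1}^ke^{-\bar S_j}\Big), \tag{14}$$
with $\bar S$ independent of $Y_{t-1}$. Moreover, $Y_{t-1}$ is stochastically smaller than $1+\sum_{k\ge1}e^{\bar S'_k}$. This follows by induction: the latter law is stationary for the monotone chain, it dominates $Y_0$, and conditioning on $Y_k<e^b$ only makes $Y_k$ smaller.

Given $\delta>0$, choose $m$ with $P(\sum_{j>m}e^{-\bar S_j}>\delta)<\delta$. The values $Y_{t-1},\dots,Y_{t-1+m}$ are tight as $b\to\infty$. Outside the exceptional event, $\log Y$ thereafter exceeds the random walk started at $\log Y_{t-1+m}$ by an amount in $[0,\delta]$. The two processes then cross $b$ together, unless the walk overshoots $b-\delta$ by less than $\delta$. As $\chi$ is continuous, letting $b\to\infty$ and then $\delta\to0$ shows that $\log Y_\tau-b$ converges in law to $\chi$.

Now (13) gives $\mathbb E_\infty\tau\sim e^b/\zeta$. Wald's identity, (14) and Fatou's lemma give $pI\bar D\ge b+\kappa-\beta_3-o(1)$. Apply (11) with $b=b_3-\delta$ and let $\delta\downarrow0$. ∎

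## Appendix C: Proof of Lemma 4.2

Let $b=h+O(1)$, and let $a\to\infty$ with $a\le\sqrt b$. Since $W_0\le a+(1-p)h/\alpha$, we have $e^{W_0-b}\to0$. All estimates below are uniform in the stated range of $C$ and $E_0$.

**1) False alarms.** For $\phi_L$, (4) and (5) give $\mathbb E_\infty M_T\ge(1-o(1))e^b/(I\zeta^2)$. Energy causality gives $p\,\mathbb E_\infty T\ge\mathbb E_\infty M_T-C$.

For $\phi_P$, let $\psi(y)$ be the probability that a pre-change log likelihood walk started at $y$ ever reaches $b$. By a change of measure, $\psi(y)=e^{y-b}\zeta_{b-y}$, where $\zeta_u=\mathbb Ee^{-(S_{N_u}-u)}$ is at most 1 and tends to $\zeta$. For $w<b$ and $y=w+l(Z_k)$, we have $\mathbb E_\infty\psi(y)=\psi(w)$.

When $W_{k-1}=w<a$, the drift of $e^b\psi(W)$ is therefore
$$\mathbb E_\infty\big[(1+e^y)\zeta_{b-\phi_P(y)}-e^y\zeta_{b-y}\big].$$
For fixed $a$, this tends to $\zeta$ uniformly in $w<a$, by dominated convergence. We let $a$ grow slowly enough to preserve this limit.

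When $w\ge a$, the drift is at most $\mu_ke^{\theta w}$. Thus $e^b\le e^{W_0}+(\zeta+o(1))\mathbb E_\infty T+\Theta$, and (8) gives $\mathbb E_\infty T\ge(1-o(1))e^b/\zeta$. In each problem, some $b=b_i+o(1)$ is therefore feasible.

**2) Delay from a given state.** Fix $z>0$. We show that, uniformly over admissible states $(w,e)$ with $w<b$,
$$p\,\mathbb ET\le\frac{b+\kappa-w\wedge z}{I}-C+o(1). \tag{15}$$

With Bernoulli arrivals the scheme never overflows, so $A_T=M_T+E_T-e$. If some slot in $(\sigma,T]$ has no sample, the battery is empty there and stays empty. Then $A_T=M_T+x-C$. Otherwise $T\le\sigma+M_T$. Hence
$$A_T\le\max\{N_{b-w}+x-C,\ A_{\sigma+N_{b-w}}\}.$$

Define $U=N_{b-w\wedge z}$ if $x=0$, and $U=N_{b-w}+(w-(1-\alpha)\theta a)/I$ if $x\ge1$. By admissibility, $U\ge N_{b-w}+x$. Moreover,
$$\mathbb EU\le(b+\kappa-w\wedge z)/I+o(1).$$
In the first case this follows from convergence of the mean overshoot. In the second it follows from (1) and $a\to\infty$.

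For $0<\delta\le p/16$ and $y\ge0$,
$$(1-\delta)y/I-\Delta_\delta\le N_y\le1+(y/I+\Delta_\delta)/(1-\delta).$$
Together with (3), this gives
$$U-C\ge(p+\varepsilon-\delta)n-\Delta_\delta-o(n),\qquad A_{\sigma+N_{b-w}}\le\frac{p+\delta}{1-\delta}\,n+K\Delta_\delta+o(n),$$
where the $o(n)$ terms are deterministic. For a small fixed $\delta$ and large $n$, it follows that
$$A_T\le U-C+(K\Delta_\delta-\varepsilon n/2)^+.$$
The last term has mean $o(1)$, and $\mathbb EA_T=p\,\mathbb ET$. This proves (15).

**3) The worst change point.** Fix $m$. Put $m'=0$ for $\phi_L$ and $m'=m$ for $\phi_P$. Let $\bar W$ be the result of running $w\mapsto\phi(w+\nu_kl(X_k))$ from zero, through $m'$ pre-change slots and $m$ post-change slots.

Let $k_0=\max\{t-1-m',0\}$, and continue the recursion for $W$ after the alarm. We claim that, uniformly in $t$ and the history,
$$\mathbb E_t[W_{t-1+m}\wedge z\mid\mathcal F_{k_0},\,T\ge t]\ge\mathbb E[\bar W\wedge z]-o(1). \tag{16}$$
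Over these at most $2m$ slots, $W$ moves by at most $\sum(|l(X_k)|+\log2)$, which is tight. There are three cases.

- If $W_{k_0}<\theta a$, then $k_0>0$ and the battery is full. With probability $1-o(1)$, $W$ stays below $a$. Then $\mu=\nu$, there is no alarm, and $W_{t-1+m}\ge\bar W$.
- If $\theta a\le W_{k_0}\le b/2$, then $W$ stays in $[z,b)$ with probability $1-o(1)$.
- If $W_{k_0}>b/2$, the floor keeps $W$ above $\theta^{2m}b/2\ge\max(a,z)$ on every path, for large $b$.

In the first two cases, $\{T\ge t\}$ has conditional probability $1-o(1)$. Hence (16) holds in all three.

Apply (15) at the end of slot $t-1+m$. Its right side is positive for large $\gamma$, so it also covers paths that have already stopped. By (16), the relevant delay $d$ satisfies
$$pd\le\frac{b+\kappa-(\mathbb E[\bar W\wedge z]-mpI)}{I}-C+o(1).$$

For $\phi_L$, we have $\bar W=\bar S_m-\min_{0\le k\le m}\bar S_k$. For $\phi_P$,
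$$\bar W=\bar S_m+\log\Big(1+\sum_{k=1}^me^{\bar S'_k}+\sum_{k=1}^me^{-\bar S_k}\Big)$$
in law. In both cases $\mathbb E\bar W-mpI$ increases to $\beta_i$. Let $\gamma\to\infty$, then $z\to\infty$, then $m\to\infty$. ∎

## Appendix D: Proof of Lemma 5.1

We first compare an arbitrary allocation with the greedy one.

**Proposition D.1.** Let an allocation start with charge $e$ and make $V_k$ pauses by slot $k$. On the same arrivals:

(i) $M_k+V_k\ge M^{e'}_k-(e'-e)^+$ for every finite $e'\le C$;

(ii) $M^C_k\ge M_k+\max_{0\le i\le k}(\hat A_i-M_i)$;

(iii) $M^e_k\ge\min\{k,\ e+\hat A_k\}$.

*Proof:* Put $H=M+E$. A greedy step maps $(M,H)$ to
$$M'=\min\{M+1,H+\nu\},\qquad H'=\min\{H+\nu,M'+C\}.$$
This map is monotone, and it commutes with adding the same constant to both coordinates. Every allocation follows it except at a pause, where each coordinate is lower by zero or one. Induction gives (i).

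For finite $C$, induction also shows that the greedy pair started from a full battery is at least $(\hat A_i,\hat A_i+C)$ at slot $i$. The other pair is at most $(M_i,M_i+C)$. The greedy pair thus leads by at least $\hat A_i-M_i$ in both coordinates, and this lead persists. This proves (ii), which is immediate for $C=\infty$.

For (iii), suppose some slot up to $k$ has no sample, and let $i$ be the last such slot. Inequality (7) also holds for the greedy allocation, and $E_i=0$. Hence $M^e_k\ge e+\hat A_i+k-i\ge e+\hat A_k$. ∎

**1) Choice of a change point.** Consider a scheme with $\mathbb E_\infty T\ge\gamma$ and $d_P<\infty$. On $\{T<\infty\}$, put $R_t=\sum_{i=t}^T\Lambda_{i:T}$, with $R_{T+1}=0$. The function $f(y)=(h-\log y)^+$ is nonincreasing and has integral $\gamma$ over $(0,\infty)$. Therefore
$$\sum_{t\le T}\Lambda_{t:T}f(R_t)\le\sum_{t\le T}\int_{R_{t+1}}^{R_t}f(y)\,dy\le\gamma .$$
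Taking $P_\infty$-expectations and changing measure gives
$$\sum_t\mathbb E_t[f(R_t);\,T\ge t]\le\gamma\le\sum_tP_t(T\ge t).$$
So some $t$ has $P_t(T\ge t)>0$ and $\mathbb E_t[f(R_t)\mid T\ge t]\le1$. Fix this $t$, condition on $T\ge t$, relabel slot $t$ as slot 1, and write $R$ for $R_t$.

**2) The evidence at the alarm.** We have
$$\log R=S_{M_T}+\log\sum_{k=0}^{T-1}e^{-S_{M_k}} .$$
Let $\Gamma=\max_{0\le k\le T}(\hat A_k-M_k)$ and $\Delta=\Delta_{q/2}$. Then $S_j\ge I(j/2-\Delta)$, and $M_k\ge qk/2-\Delta-\Gamma$ for $k\le T$. Summing a geometric series gives
$$\log R\le S_{M_T}+I\Gamma/2+3I\Delta/2+K .$$
Thus $\xi=(h-S_{M_T}-I\Gamma/2)^+$ has mean at most $K$. Skipping slots can save at most $I\Gamma/2$ of evidence, but by Proposition D.1(ii) it costs $\Gamma$ samples.

**3) Conversion to time.** The count $M_T$ is a stopping time of $\{\tilde X_j\}$ when the arrivals and the past are regarded as known. The unused samples are therefore i.i.d., and
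$$S_{M_T+j}-S_{M_T}\ge I(j/2-\Delta')\quad\text{for all }j,$$
where $\Delta'\ge0$ and $\mathbb E\Delta'\le K$. It follows that
$$N_h\le M_T+\Gamma+2\xi/I+2\Delta'+1\le M^C_T+2\xi/I+2\Delta'+1 .$$
The greedy allocation samples in every slot with an arrival. Hence (2) gives
$$q\,\mathbb E(\tau^C(N_h)-T)^+\le\mathbb E(N_h-M^C_T)^+\le K,$$
and so $d_P\ge G_C(h)-K$. ∎

## Appendix E: Proof of Lemma 5.2

Since $a=0$, the map $\phi$ plays no role. We have $W_0\le h$, so (4) and $\mathsf A_b\ge e^b$ give
$$\mathbb E_\infty M_T\ge\gamma e^{K_0}\frac{1-Ke^{-K_0}}{1+K}\ge\gamma$$
for a sufficiently large $K_0$.

Let the change occur in an admissible state $(w,e)$ with $w<b$, and put $\tau=\tau^{C'}(N_b)$. The count $M_k+V_k$ increases in every slot with an arrival. By Propositions 3.1 and D.1(i), it is at most $N_{b-w}+\sigma$ at $T$ and at least $N_b-x$ at $\tau$. With $J=N_b-N_{b-w}$, (2) gives
$$q\,\mathbb E(T-\tau)^+\le\mathbb E(\sigma+x-J)^+ .$$

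Let $\chi'$ be the overshoot at level $b-w$. Applying the supremum bound of Section II to the samples after $N_{b-w}$, we get
$$(w-\chi')/I\le(1+q/4)J+\Delta',\qquad \Delta'\ge0,\quad\mathbb E\Delta'\le K .$$
Thus $(1-q/4)w/I\le J+\chi'/I+\Delta'$. By (3), $\mathbb E(\sigma+x-J)^+\le K$. Hence $d_L\le\mathbb E\tau+K$, and it remains to bound $\mathbb E\tau$.

If $C'=C$, then (1) and (2) give
$$\mathbb E\tau\le G_C(h)+\mathbb E(N_b-N_h)/q\le G_C(h)+K .$$

If $C'<C$, then $C'>\alpha n-1$. With $\delta=q/4$,
$$N_b-\hat A_{N_b}\le\frac{1-q+\delta}{1-\delta}\Big(\frac bI+\Delta_\delta\Big)+1+\Delta_\delta\le C'+K+2\Delta_\delta ,$$
because $(1-q+\delta)/(1-\delta)\le\alpha$. Proposition D.1(iii) and (2) now give
$$q\,\mathbb E(\tau-N_b)\le\mathbb E(N_b-\hat A_{N_b}-C')^+\le K .$$
Therefore $\mathbb E\tau\le\mathbb EN_h+K\le G_C(h)+K$. ∎

## Appendix F: Proof of Proposition 5.4

Here $K$ may depend on the arrival law. The case $C=\infty$ follows from (1), so let $C$ be finite. All allocations in this appendix are greedy.

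**1) An exact identity.** Batteries driven by the same arrivals stay ordered. Hence $M^e_k-M^0_k$ is nondecreasing in $k$. By Proposition D.1(i) it is at most $e$, so we may define
$$u(e)=\lim_k\mathbb E(M^e_k-M^0_k)\in[0,e].$$
Condition $\mathbb EM^e_{k+1}$ on the first slot, subtract $\mathbb EM^0_k$, and let $k\to\infty$. This gives $u(e)+\tilde p_C=\mathbb E[\mu_1+u(E_1)\mid E_0=e]$. Thus $M_k+u(E_k)-\tilde p_Ck$ is a martingale with bounded increments. Stopping at $\tau=\tau^C(N_h)$ yields
$$\tilde p_C\,G_C(h)=\mathbb EN_h-u(C)+\mathbb Eu(E_\tau). \tag{17}$$
Since $\tilde p_C\ge q$, this proves (i).

For (ii), the two systems have merged by the time the initially empty battery first becomes full. Until then, that system skips at most $\sup_k(k-A_k)$ slots. This supremum has finite mean when $\lambda>1$, as one sees by truncating $\nu_k$ and applying [13]. Hence $u\le K$ uniformly in $C$, and (17) proves (ii).

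**2) Reduction for $\lambda<1$.** Let $\Omega=\sup_k(A_k-k)$, which has finite mean. Let $\rho$ be the first time a battery started at $e$ is empty. Up to $\rho$, every slot is sampled and the total overflow is at most $\Omega$. So $M^e_\rho\ge e+A_\rho-\Omega$, while $M^0_\rho\le A_\rho$. Therefore
$$e-K\le u(e)\le e. \tag{18}$$

From now on, start with a full battery. The first $C$ slots are all sampled, so stopping the martingale at slot $C$ gives $\tilde p_CC\ge\lambda C-K$. Energy conservation gives $\tilde p_C\le\lambda$.

Let $B_j=E_{\tau^C(j)}$. We claim that, uniformly in $j$ and $C$,
$$|\mathbb EB_j-\mathbb E(C+A_j-j)^+|\le K. \tag{19}$$
On $\{\rho\ge j\}$, the two variables differ by at most $\Omega$. On $\{\rho<j\}$, we have $C+A_\rho-\rho\le\Omega$, so the second variable contributes at most $2\mathbb E\Omega$.

To bound $\mathbb E[B_j;\rho<j]$, decompose at the last zero of the Markov chain $B$. The result is at most the expected sum of $B$ over one excursion from zero. The initial height of an excursion is dominated by $\nu_1$ conditioned on $\nu_1\ge1$. Afterwards the excursion is dominated by a walk with steps $\nu_k-1$, stopped at zero. From height $y$, this walk has mean duration $y/(1-\lambda)$, and optional stopping of its square bounds its expected sum by $K(y^2+y)$. This proves (19).

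Since $N_h$ is independent of the arrivals, (17)–(19) give
$$\tilde p_C\,G_C(h)=\lambda n+\mathbb E(N_h-A_{N_h}-C)^++O(1). \tag{20}$$

**3) Normal approximation.** Let $\mathsf W$ be the $L^1$ distance between distribution functions. It equals the least mean absolute difference over all couplings. We use the nonuniform Berry–Esseen inequality [16, Ch. V]: for a standardized sum of $j$ i.i.d. variables with finite third absolute moment, the distribution function at $z$ differs from the normal one, $\Phi(z)$, by at most $Kj^{-1/2}(1+|z|)^{-3}$.

Put $s_1^2=\operatorname{Var}_1(l)/I^2$ and $s_2^2=\operatorname{Var}\nu_1$. Both are positive. By the strong Markov property,
$$\sum_j|P(S_j<h)-P(N_h>j)|\le\sum_jP(S_j<0)\le2\,\mathbb E\Delta_{1/2}.$$

Let $z_j=(n-j)/(s_1\sqrt j)$ and $z_j'=(n-j)/(s_1\sqrt n)$. The errors in replacing $P(S_j<h)$ by $\Phi(z_j)$ are at most $Kj/n^3$ for $j<n/2$, at most $K/j^2$ for $j>2n$, and at most $Kn^{-1/2}(1+|z'_j|)^{-3}$ in between. Their sum is bounded.

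In the middle range,
$$|\Phi(z_j)-\Phi(z'_j)|\le Kn^{-1/2}(z_j')^2e^{-(z'_j)^2/4},$$
and these terms also have a bounded sum. Outside that range, Gaussian tail bounds give the same conclusion. Replacing the sum over $j$ by an integral costs $O(1)$, by monotonicity of $\Phi$. Therefore $\mathsf W(N_h,\,n+s_1\sqrt n\,\mathcal N)\le K$.

Integrating the Berry–Esseen inequality gives $\mathsf W(A_j,\,\lambda j+s_2\sqrt j\,\mathcal N')\le K$ for every $j$, where $\mathcal N'$ is an independent standard normal variable. Also $\mathbb E|\sqrt{N_h}-\sqrt n|\le\mathbb E|N_h-n|/\sqrt n\le K$. Combining these three bounds,
$$\mathsf W\big(N_h-A_{N_h},\ (1-\lambda)n+s\sqrt n\,\mathcal N\big)\le K .$$
The function $y\mapsto(y-C)^+$ is 1-Lipschitz for every $C$. Substitution in (20) proves (iii). ∎
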